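\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\OPT}{\operatorname{OPT}}

\begin{document}

\title{A Short Analysis of the Random Threshold Dictator\\ for Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the strategyproof placement of one obnoxious facility on a line segment, where the objective is the sum of the agents' distances from the facility. The main theorem of [Chan, Lin, and Wang, arXiv 2026] states that their Random Threshold Dictator with parameter \(\frac{93}{100}\) is universally strategyproof and has approximation ratio below \(1.47359\). Its proof minimizes nine bivariate quadratics over nine regions. We give a short, self-contained proof in which a tangent-line bound and one application of the Cauchy--Schwarz inequality replace this case analysis. The proof yields the slightly better guarantee \(1.469\) for the same mechanism. It also shows that the variant with a purely uniform threshold is a \(1.468\)-approximation.
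\end{abstract}

\section{Introduction}\label{sec:intro}

In strategic facility location, a planner chooses a site using positions reported by self-interested agents. The planner wants truthful reporting to be a dominant strategy and the site to be nearly optimal~\cite{PT13}. A facility is \emph{obnoxious} when every agent wants it far away. An agent's utility is then her distance from it, and the sum of these distances is the social utility.

For a segment, Cheng, Yu, and Zhang~\cite{CYZ13} gave a deterministic \(3\)-approximation and a randomized \(\frac32\)-approximation of social utility. Both are strategyproof and use only the endpoints. Chan, Lin, and Wang~\cite{CLW26} went below \(\frac32\) with the Random Threshold Dictator \(\M_\lambda\), in which a random agent chooses between two sites symmetric about a random threshold. The threshold is uniform with probability \(\lambda\) and is the center of the segment otherwise. For \(\lambda=\frac{93}{100}\), their main theorem~\cite[Theorem~1]{CLW26} gives universal strategyproofness and a ratio of at most
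\[
\alpha_0=\left(2\sqrt{\frac{7641}{10000}\cdot\frac{6869}{5000}}-\frac{2741}{2000}\right)^{-1}\approx1.473584 .
\]
Their proof expresses social utility as the average of a kernel over pairs of agents. It then bounds the symmetrized kernel from below by a polynomial \(A+B(x+z)+Cxz\). Verifying this bound takes an appendix, which checks stationary points and boundary segments across nine regions. We know of no other proof.

\subsection{Our Results}

We reprove this theorem without dividing the domain into regions, and we obtain a smaller constant (Table~\ref{tab:results}). The question raised in the conclusion of~\cite{CLW26}, whether the guarantee for this mechanism can be improved, therefore has a positive answer. The same proof shows that the probability mass at the center is not needed to go below \(\frac32\).

\begin{table}[ht]
\centering
\caption{Upper bounds on the approximation ratio for social utility on a segment.}
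\label{tab:results}
\smallskip
\begin{tabular}{lcc}
\toprule
Mechanism & Chan, Lin, and Wang~\cite{CLW26} & This paper\\
\midrule
\(\M_{93/100}\) & \(1.47359\) & \(1.469\)\\
\(\M_1\) (uniform threshold) & -- & \(1.468\)\\
\bottomrule
\end{tabular}
\end{table}

The new idea is to let the lower bound on the kernel depend on \(\min\{x,z\}\). Such a bound follows directly from replacing two convex terms by tangent lines. It is also easy to average. If a fraction \(S(t)\) of the agents lies to the right of \(t\), then the minimum of two independently sampled locations exceeds \(t\) with probability \(S(t)^2\). Cauchy--Schwarz bounds the resulting integral in terms of the mean location. The estimate is strong enough that we can analyze the uniform threshold and the central threshold separately.

\subsection{Additional Related Work}

From~\cite{CLW26} we take the mechanism, its strategyproofness argument, the kernel and its symmetrization, and the plan of ending with a quadratic in the mean location. Lemmas~\ref{lem:sp} and~\ref{lem:kernel} below are theirs, the latter in a more compact form, and we prove both in full. Lemma~\ref{lem:center} uses the standard counting estimate for endpoint mechanisms, as in~\cite{CYZ13}. The new step is Lemma~\ref{lem:uniform}. Its use of Cauchy--Schwarz is in the spirit of the classical distribution-free bounds on sample extremes of Gumbel~\cite{G54} and Hartley and David~\cite{HD54}. No cited result is used in our proofs.

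Impossibility results and the minimum utility objective are treated by Feigenbaum et al.~\cite{FLSWZ20} and in the other three theorems of~\cite{CLW26}. We do not revisit them.

\section{Preliminaries}\label{sec:model}

There are \(n\ge1\) agents with private locations \(\mathbf{x}=(x_1,\ldots,x_n)\in[0,1]^n\). A facility at \(y\in[0,1]\) gives agent \(i\) utility \(|x_i-y|\), and its social utility is \(\SU(\mathbf{x},y)=\sum_i|x_i-y|\). Let \(\OPT(\mathbf{x})=\max_{y\in[0,1]}\SU(\mathbf{x},y)\).

A mechanism turns the reported locations into a possibly random site \(Y\in[0,1]\). A deterministic mechanism is \emph{strategyproof} if a false report never raises an agent's utility, whatever the others report. A randomized mechanism is \emph{universally strategyproof} if it is a report-independent lottery over such mechanisms. It is an \emph{\(\alpha\)-approximation} if truthful reports give \(\OPT(\mathbf{x})\le\alpha\,\E[\SU(\mathbf{x},Y)]\) on every profile.

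For a given profile, put
\[
\mu=\frac1n\sum_{i=1}^n x_i
\qquad\text{and}\qquad
w=\max\{\mu,1-\mu\}\ge\frac12 .
\]
Since \(\SU(\mathbf{x},y)\) is convex in \(y\), some endpoint is optimal, and so \(\OPT(\mathbf{x})=nw\). We write \(s_+=\max\{s,0\}\) and \(s_+^2=(s_+)^2\).

\section{Social Utility}\label{sec:su}

For \(t\in[0,1]\), let \(a_t=\max\{0,2t-1\}\) and \(b_t=\min\{1,2t\}\). Then \(a_t\le b_t\) and \(a_t+b_t=2t\).

\begin{mechanism}[Random Threshold Dictator \(\M_\lambda\)~\cite{CLW26}]
Let \(T\) be uniform on \([0,1]\) with probability \(\lambda\), and equal to \(\frac12\) otherwise. Let \(J\) be a uniformly random agent, independent of \(T\). Place the facility at \(b_T\) if the report of \(J\) is at most \(T\), and at \(a_T\) if it exceeds \(T\).
\end{mechanism}

\begin{theorem}\label{thm:main}
For any number of agents on \([0,1]\), the mechanisms \(\M_{93/100}\) and \(\M_1\) are universally strategyproof. For social utility, \(\M_{93/100}\) has approximation ratio at most \(1.469<\alpha_0\), and \(\M_1\) has approximation ratio at most \(1.468\).
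\end{theorem}

We start with incentives.

\begin{lemma}\label{lem:sp}
\(\M_\lambda\) is universally strategyproof for all \(\lambda\in[0,1]\).
\end{lemma}

\begin{proof}
The pair \((T,J)\) does not depend on the reports. Once it is fixed, only agent \(J\) affects the outcome, which is \(a_T\) or \(b_T\). These sites have midpoint \(T\), so a truthful report selects one that is farthest from \(x_J\).
\end{proof}

For the approximation ratio, fix a profile. Let \(V_\lambda\) be the expected social utility of \(\M_\lambda\) divided by \(n\), so that
\begin{equation}\label{eq:mix}
V_\lambda=\lambda V_1+(1-\lambda)V_0 .
\end{equation}
We bound each of \(V_1\) and \(V_0\) by a quadratic in \(w\). Under \(\M_1\), if the dictator is at \(z\), an agent at \(x\) has expected utility
\[
K(x,z)=\int_0^z|x-a_t|\,dt+\int_z^1|b_t-x|\,dt .
\]
Hence \(V_1=\E[K(X,Z)]\), where \(X\) and \(Z\) are the locations of two agents drawn uniformly and independently (with replacement).

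\begin{lemma}\label{lem:kernel}
For all \(x,z\in[0,1]\),
\[
K(x,z)=\tfrac34-x+2xz-z^2+\tfrac12(2z-1-x)_+^2+\tfrac12(x-2z)_+^2 .
\]
\end{lemma}

\begin{proof}
Apply \(|s|=s+2(-s)_+\) to both integrands. Since \(a_t+b_t=2t\) and \(\int_0^1b_t\,dt=\frac34\), the linear parts contribute
\[
\int_0^1(b_t-x)\,dt-\int_0^z(a_t+b_t-2x)\,dt=\tfrac34-x+2xz-z^2 .
\]
Since \(0\le x\le1\), we have \((a_t-x)_+=(2t-1-x)_+\) and \((x-b_t)_+=(x-2t)_+\). The remaining parts therefore contribute
\[
2\int_0^z(2t-1-x)_+\,dt+2\int_z^1(x-2t)_+\,dt
=\tfrac12(2z-1-x)_+^2+\tfrac12(x-2z)_+^2 .\qedhere
\]
\end{proof}

The following lemma is the core of the argument.

\begin{lemma}\label{lem:uniform}
On every profile, \(V_1\ge0.696-1.128\,w+1.176\,w^2\).
\end{lemma}

\begin{proof}
Lemma~\ref{lem:kernel} gives \(K(1-x,1-z)=K(x,z)\), so reflecting the profile changes neither \(V_1\) nor \(w\). We may thus assume that \(\mu=1-w\).

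Let \(0\le z\le x\le1\) and \(d=x-z\). Dropping two nonnegative terms in Lemma~\ref{lem:kernel}, we get
\[
K(x,z)+K(z,x)\ge\tfrac32-x-z+2xz+\Bigl[\tfrac12(x-2z)_+^2+\tfrac12(2x-1-z)_+^2-d^2\Bigr].
\]
For \(c\ge0\) and real \(s\), we have the tangent-line bound \(\frac12s_+^2\ge cs_+-\frac12c^2\ge cs-\frac12c^2\). Use it with \(c=\frac45d\) on the first term in the bracket and with \(c=\frac25d\) on the second. The bracket is then at least
\begin{align*}
\tfrac45d(x-2z)+\tfrac25d(2x-1-z)-\tfrac75d^2
&=\tfrac15(x-z)(x-3z-2)\\
&=\tfrac15\bigl[(1+x)^2+3(1+z)^2-4(1+x)(1+z)\bigr].
\end{align*}
As \(z=\min\{x,z\}\), this shows that
\begin{align*}
K(x,z)+K(z,x)\ge{}&\tfrac32-x-z+2xz-\tfrac45(1+x)(1+z)\\
&+\tfrac15\bigl[(1+x)^2+(1+z)^2+2(1+\min\{x,z\})^2\bigr].
\end{align*}
Both sides are symmetric, so the inequality holds for all \(x,z\in[0,1]\). Taking expectations at \((X,Z)\) and halving gives
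\begin{equation}\label{eq:average}
V_1\ge\tfrac34-\mu+\mu^2-\tfrac25(1+\mu)^2+\tfrac15R,
\qquad
R=\E\bigl[(1+X)^2+(1+\min\{X,Z\})^2\bigr].
\end{equation}

To bound \(R\), let \(S(t)=\Pr[X>t]\). Then \(\int_0^1S(t)\,dt=\mu\) and \(\Pr[\min\{X,Z\}>t]=S(t)^2\). From \((1+y)^2=1+2\int_0^y(1+t)\,dt\) we obtain
\[
R=2+2\int_0^1(1+t)\bigl(S(t)+S(t)^2\bigr)\,dt
=\tfrac54+2\int_0^1(1+t)\bigl(S(t)+\tfrac12\bigr)^2\,dt .
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^1(1+t)\bigl(S(t)+\tfrac12\bigr)^2\,dt
\ge\frac{\bigl(\int_0^1(S(t)+\frac12)\,dt\bigr)^2}{\int_0^1(1+t)^{-1}\,dt}
=\frac{(\mu+\frac12)^2}{\ln2}
\ge1.44\,\bigl(\mu+\tfrac12\bigr)^2 .
\]
Thus \eqref{eq:average} yields
\[
V_1\ge1-\mu+\mu^2-0.4\,(1+\mu)^2+0.576\,\bigl(\mu+\tfrac12\bigr)^2
=0.744-1.224\,\mu+1.176\,\mu^2 .
\]
Substituting \(\mu=1-w\) gives the claim.
\end{proof}

For the central threshold, it is enough to count agents.

\begin{lemma}\label{lem:center}
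On every profile, \(V_0\ge2-5w+4w^2\).
\end{lemma}

\begin{proof}
Let \(y^*\) be an optimal endpoint. The average utility is \(w\) at \(y^*\) and \(1-w\) at the opposite endpoint, and \(\M_0\) outputs one of these two sites. Let \(p\) be the fraction of agents who, as dictator, select the opposite endpoint. Each of them is within distance \(\frac12\) of \(y^*\). Hence \(w\le\frac p2+(1-p)\), that is, \(p\le2(1-w)\). Since \(2w-1\ge0\),
\[
V_0=w-p(2w-1)\ge w-2(1-w)(2w-1)=2-5w+4w^2 .\qedhere
\]
\end{proof}

It remains to combine the two quadratics.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Universal strategyproofness is Lemma~\ref{lem:sp}. Since \(\OPT(\mathbf{x})=nw\), the mechanism \(\M_\lambda\) obtains a fraction \(V_\lambda/w\) of the optimum. By \eqref{eq:mix}, Lemmas~\ref{lem:uniform} and~\ref{lem:center}, and the AM--GM inequality,
\[
\frac{V_{93/100}}{w}
\ge\frac{0.78728}{w}+1.37368\,w-1.39904
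\ge2\cdot1.0399-1.39904=0.68076>\frac1{1.469},
\]
where we used \(0.78728\cdot1.37368>1.0814>1.0399^2\). Moreover, \(\frac{7641}{10000}\cdot\frac{6869}{5000}<1.05<1.025^2\), so \(1/\alpha_0<2.05-1.3705<0.68\) and hence \(\alpha_0>1.469\).

Likewise, \(0.696\cdot1.176=0.818496>0.9047^2\), so Lemma~\ref{lem:uniform} alone gives
\[
\frac{V_1}{w}\ge2\cdot0.9047-1.128=0.6814>\frac1{1.468}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Keeping the minimum of two sampled locations in the kernel bound removes the need for a region-by-region certificate and lowers the guarantee for \(\M_{93/100}\) to \(1.469\). We do not claim that our constants are tight. On the profile \((\frac12,1,1)\) we have \(w=\frac56\), \(V_1=\frac7{12}\), and \(V_0=\frac{11}{18}\), so the worst-case ratios of \(\M_{93/100}\) and \(\M_1\) both exceed \(1.42\). We leave open their exact values and the best choice of threshold distribution.

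\begin{thebibliography}{9}

\bibitem{CLW26}
H.~Chan, J.~Lin, and C.~Wang.
Improved randomized approximations for strategic obnoxious facility location.
arXiv preprint, September 2026.

\bibitem{CYZ13}
Y.~Cheng, W.~Yu, and G.~Zhang.
Strategy-proof approximation mechanisms for an obnoxious facility game on networks.
\emph{Theoretical Computer Science}, 497:154--163, 2013.

\bibitem{FLSWZ20}
I.~Feigenbaum, M.~Li, J.~Sethuraman, F.~Wang, and S.~Zou.
Strategic facility location problems with linear single-dipped and single-peaked preferences.
\emph{Autonomous Agents and Multi-Agent Systems}, 34(2):49, 2020.

\bibitem{G54}
E.~J. Gumbel.
The maxima of the mean largest value and of the range.
\emph{Annals of Mathematical Statistics}, 25(1):76--84, 1954.

\bibitem{HD54}
H.~O. Hartley and H.~A. David.
Universal bounds for mean range and extreme observation.
\emph{Annals of Mathematical Statistics}, 25(1):85--99, 1954.

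\bibitem{PT13}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4):1--26, 2013.

\end{thebibliography}

\end{document}
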